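# Worst-Case Convergence Rate of the Scaled Two-Step BFGS Method: Sharp Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the worst-case linear rate of the scaled two-step BFGS method of Biglari, Ebadian and Foroutan depends on the number $n$ of variables. The objective is uniformly convex with a fixed condition number $\kappa$, and the initial optimality gap is small enough for the absolute threshold in the method's safeguard to be inactive. With Wolfe line searches, after a start-up period determined by the initial matrix, $O((n/\ln n)^2)$ iterations per digit of accuracy suffice. Smooth examples with exact line searches show that this order is attained for every $\kappa>1$ with the direct scaling factor, and for every $\kappa>4$ with the inverse one. At high accuracy it is attained even from the identity matrix. The results include the single-step self-scaling BFGS method with the same factors. Without scaling the rate is independent of $n$, so scaling can slow the method down by a factor of order $(n/\ln n)^2$.

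**Mathematics Subject Classification.** 90C53, 90C60.

**Keywords.** Multi-step quasi-Newton methods, self-scaling scheme, BFGS method, worst-case complexity, lower bound.

## 1. Introduction

We consider the problem
$$\min f(x),\qquad x\in\mathbb R^n,$$
where $f$ is smooth and uniformly convex with minimizer $x^*$. Write $g_k=\nabla f(x_k)$ and $\Delta_k=f(x_k)-f(x^*)$. A quasi-Newton method keeps a positive definite matrix $B_k$ and sets $x_{k+1}=x_k+s_k$, where $s_k=-\alpha_kB_k^{-1}g_k$. We put $y_k=g_{k+1}-g_k$ and $d_k=s_k^Ty_k$. The steplength $\alpha_k>0$ is usually required to satisfy the strong Wolfe conditions
$$f(x_{k+1})\le f(x_k)+\sigma_0g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\sigma_1|g_k^Ts_k|,\tag{1.1}$$
with $0<\sigma_0<\sigma_1<1$. The self-scaling BFGS update is
$$B_{k+1}=\lambda_k\Big(B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\Big)+\frac{y_ky_k^T}{d_k},$$
and $\lambda_k=1$ gives the ordinary BFGS method.

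Global convergence of the ordinary method is due to Powell [14], and explicit rates were obtained by Rodomanov [16] and by Jin, Jiang and Mokhtari [9]. By [9, Theorem 4.1], after a start-up period determined by $B_0$, the gap decreases on average by a factor $1-c/\kappa$ per iteration. Here $\kappa$ is the condition number, and $c$ does not depend on $n$. A lower bound for this method on the class of smooth convex functions is given in [6].

Scaling was introduced by Oren and Luenberger [13] to improve the spectrum of $B_k$. Nocedal and Yuan [12] showed that scaling at every iteration can harm the local convergence. Al-Baali [1] and Al-Baali and Khalfan [2] established convergence for restricted factors $\lambda_k\le1$. Biglari, Ebadian and Foroutan [3] combined such factors with the alternating two-step method of Ford and Moghrabi [7,8], and stated global and superlinear convergence theorems for the result. Their determinant estimate [3, (3.14)] loses a factor $\nu_3^{n-1}$ at every iteration, where $\nu_3<1$ is a lower bound for $\lambda_k$. The constants in that analysis therefore deteriorate exponentially with $n$.

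We show how far this can be improved. Suppose that $\kappa$ is fixed and that the initial gap is below an explicit threshold. Then the exponential loss can be reduced to $(n/\ln n)^2$. It can be reduced no further if $\kappa>1$ for the factor analysed in [3], or if $\kappa>4$ for the factor implemented there. The lower bound uses exact line searches. We know of no earlier result showing that the linear rate of these scaled methods must depend on the dimension.

The method is described in Sect. 2. In Sect. 3 we prove the upper bound and state the matching lower bound. The example is constructed in Sect. 4, and Sect. 5 concludes the paper.

## 2. The Scaled Two-Step BFGS Method

A two-step method replaces the pair $(s_k,y_k)$ by
$$r_k=s_k-\gamma_ks_{k-1},\qquad w_k=y_k-\gamma_ky_{k-1},$$
and uses the update
$$B_{k+1}=\lambda_k\Big(B_k-\frac{B_kr_kr_k^TB_k}{r_k^TB_kr_k}\Big)+\frac{w_kw_k^T}{r_k^Tw_k}.\tag{2.1}$$
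The update is called *single-step* if $\gamma_k=0$. Let
$$b_k=\frac{r_k^TB_kr_k}{r_k^Tw_k},\qquad h_k=\frac{w_k^TB_k^{-1}w_k}{r_k^Tw_k}.$$
For a constant $\nu_3\in[0,1)$, the direct and inverse scaling rules are
$$\text{(B)}\quad\lambda_k=\max\{\nu_3,\min(1,1/b_k)\},\qquad\text{(H)}\quad\lambda_k=\max\{\nu_3,\min(1,h_k)\}.$$
Rule (B) is analysed in [3, Algorithm 3.1], and rule (H) is implemented in [3, Algorithm 4.1]. The two rules differ, but $b_kh_k\ge1$ shows that both satisfy
$$\min(1,1/b_k)\le\lambda_k\le1.\tag{2.2}$$

A two-step pair must pass the angle test
$$r_k^Tw_k>10^{-4}\|r_k\|\|w_k\|\tag{2.3}$$
and the safeguard of [3],
$$\gamma_k(s_k^Ty_{k-1}+s_{k-1}^Ty_k)\le0\qquad\text{or}\qquad r_k^Tw_k>\nu_1.\tag{2.4}$$
We write $\|s\|_B=(s^TBs)^{1/2}$.

**Algorithm 2.1.** *Given $x_0$, a positive definite $B_0$, and constants $\nu_1>0$, $\delta_{\max}>0$, $\nu_2\in(0,\frac12]$, repeat for $k=0,1,\dots$:*

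1. *Perform a line search along $-B_k^{-1}g_k$.*
2. *If $k=0$ or $\gamma_{k-1}\ne0$, set $\gamma_k=0$ and go to step 5.*
3. *Compute $\delta_k=\|s_k\|_{B_k}/(\|s_k+s_{k-1}\|_{B_k}-\|s_k\|_{B_k})$ and $\gamma_k=\delta_k^2/(1+2\delta_k)$. If $|\delta_k|>\delta_{\max}$, or $|\delta_k+\frac12|<\nu_2$, or (2.3) fails, take $\gamma_k=\frac13$ instead.*
4. *If (2.3) or (2.4) fails, set $\gamma_k=0$.*
5. *Update $B_k$ by (2.1).*

The return to a single-step update when (2.4) fails is implicit in [3]. We also allow $\gamma_k=0$ to be imposed at further iterations by any *schedule*, that is, any rule depending on $k$ and on the steps, gradients and matrices generated so far. The single-step self-scaling method is thus a special case. In all cases
$$|\gamma_k|\le\Gamma:=\max\{1/3,\ \delta_{\max}^2/(2\nu_2)\}.$$

## 3. Convergence Analysis

**Assumption 3.1.** (a) *The function $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(x)\preceq\kappa\mu I$ for all $x$, where $\mu>0$.*

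(b) *The starting point satisfies $0<\Delta_0\le\nu_1/(8\kappa(1+\Gamma)^2)$.*

For a descent method these conditions give $\|s_k\|^2\le8\Delta_0/\mu$, and hence $r_k^Tw_k\le\nu_1$. So only the first alternative in (2.4) can hold, and this is the only purpose of (b). Every run with Wolfe steps eventually has this property, because $s_k\to0$. For the single-step method, (b) can be omitted.

Put $\Psi=\operatorname{trace}(B_0/\mu)+|\ln\det(B_0/\mu)|$.

**Theorem 3.2.** *Let $n\ge2$ and let Assumption 3.1 hold. Run Algorithm 2.1 with any schedule, any steps satisfying (1.1), and any factors satisfying (2.2). There is $c>0$, depending only on $\kappa,\sigma_0,\sigma_1$, such that*
$$\Delta_N\le\exp\Big(-cN\frac{\ln^2n}{n^2}\Big)\Delta_0\qquad\text{for all }N\ge\Psi.$$
*If $\lambda_k=1$ for all $k$, then $\Delta_N\le e^{-cN}\Delta_0$ for all $N\ge\Psi$.*

*Proof.* We use the trace and the determinant as in [4,14], but retain the decrease of the trace caused by scaling. After dividing $f$ and $B_0$ by $\mu$, we may take $\mu=1$. Let $\theta_k$ be the angle between $s_k$ and $-g_k$, and define
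$$\beta_k=\frac{s_k^TB_ks_k}{d_k},\qquad t_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad\tau_k=\frac{\|B_kr_k\|^2}{r_k^TB_kr_k}.$$
All sums below run over $k<N$. Put $Z=\sum\cos^2\theta_k$ and $X=\sum\ln(1/\lambda_k)$.

We have $\|s_k\|^2\le d_k\le\kappa\|s_k\|^2$ and $\|y_k\|^2\le\kappa d_k$. Hence (1.1) gives $\|s_k\|\ge(1-\sigma_1)\|g_k\|\cos\theta_k/\kappa$. Since $\|g_k\|^2\ge2\Delta_k$, it follows that
$$\Delta_N\le\exp\big(-2\sigma_0(1-\sigma_1)Z/\kappa\big)\Delta_0.\tag{3.1}$$
Moreover,
$$t_k\cos^2\theta_k=s_k^TB_ks_k/\|s_k\|^2\ge\beta_k.\tag{3.2}$$

The first alternative in (2.4) says that $r_k^Tw_k\ge d_k+\gamma_k^2d_{k-1}$. As in [3], this yields $\|w_k\|^2\le2\kappa r_k^Tw_k$ and $\|r_k\|^2\le2r_k^Tw_k$. In particular $b_k\le2\tau_k$, so $\ln b_k\le\tau_k$. If $\gamma_k\neq0$, then $B_ks_{k-1}=y_{k-1}$, and therefore
$$r_k^TB_kr_k\le\big(\sqrt{\beta_kd_k}+|\gamma_k|\sqrt{d_{k-1}}\big)^2\le(1+\beta_k)r_k^Tw_k.$$
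If $\gamma_k=0$, then $b_k=\beta_k$. In both cases $b_k\le1+\beta_k$, and (2.2) gives
$$\beta_k\ge1/\lambda_k-1.\tag{3.3}$$

Let $E_k=(1-\lambda_k)\operatorname{trace}(B_k)+\lambda_k\tau_k$. Both $t_k$ and $\tau_k$ are at most $\operatorname{trace}(B_k)$, so $E_k\ge\tau_k$ and $E_k\ge(1-\lambda_k)t_k$. With $L=2\kappa+1$, taking traces in (2.1) gives
$$\operatorname{trace}(B_N)+\sum E_k\le\operatorname{trace}(B_0)+2\kappa N\le LN.\tag{3.4}$$
Put $\xi=(LZ/N)^{1/2}$. By (3.2) and (3.3),
$$\ln\frac1{\lambda_k}\le\lambda_k^{-1/2}-\lambda_k^{1/2}\le\sqrt{(1-\lambda_k)\beta_k}\le\sqrt{E_k}\cos\theta_k.$$
The Cauchy–Schwarz inequality now shows that $X\le\xi N$.

Let $J$ be the set of single-step iterations $k<N$, so that $|J|\ge N/2$. On $J$ we have $t_k=\tau_k\le E_k$, and the same argument gives $\sum_J\sqrt{\beta_k}\le\xi N$. If $2\xi\le1$, the arithmetic–geometric mean inequality yields
$$\sum_J\ln\beta_k\le2|J|\ln(\xi N/|J|)\le N\ln(2\xi).$$
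On the other hand, $\det B_{k+1}=\lambda_k^{n-1}\det(B_k)/b_k$. Using $\ln\det B_N\le\operatorname{trace}(B_N)$, $\ln b_k\le E_k$, the first inequality in (3.4) and $N\ge\Psi$, we obtain
$$\sum_J\ln\beta_k=\ln\det B_0-(n-1)X-\ln\det B_N-\sum_{k\notin J}\ln b_k\ge-nX-LN.$$
Consequently
$$\ln(2\xi)+nX/N\ge-L,$$
and this is trivially true also when $2\xi>1$.

Without scaling, $X=0$ and $2\xi\ge e^{-L}$. In general $X/N\le\xi$, so either $n\xi\ge\frac12\ln n$ or $2\xi\ge e^{-L}n^{-1/2}$. In both cases $2\xi\ge e^{-L}(\ln n)/n$. Substituting $Z=\xi^2N/L$ into (3.1) completes the proof. □

Our main result is that this dependence on $n$ cannot be improved.

**Theorem 3.3.** *Consider Algorithm 2.1 with exact line searches and any fixed schedule. Use rule (B) and let $\kappa>1$, or use rule (H) and let $\kappa>4$. There are constants $C$ and $n_0$, depending only on $\kappa$ and the constants of the algorithm, such that the following statements hold for all $n\ge n_0$ and $N\ge1$.*

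(i) *There are $f\in C^\infty(\mathbb R^n)$ and $x_0$, satisfying Assumption 3.1 with $\mu\in[\frac12,1]$, for which the run with $B_0=I$ obeys*
$$\Delta_k\ge\exp\Big(-Cn\ln n-Ck\frac{\ln^2n}{n^2}\Big)\Delta_0,\qquad0\le k\le N.$$

(ii) *There are such $f$ and $x_0$, and a matrix $B_0$ with condition number at most $n^C$ and $\Psi\le Cn\ln n$, for which*
$$\Delta_k\ge\frac1{2\kappa}\exp\Big(-Ck\frac{\ln^2n}{n^2}\Big)\Delta_0,\qquad0\le k\le N.$$

An exact step decreases $f$ by at least $\mu\|s_k\|^2/2\ge-g_k^Ts_k/(2\kappa)$. It therefore satisfies (1.1) whenever $\sigma_0\le1/(2\kappa)$. Since $\kappa$ may be taken close to $1$ or $4$, the examples are admissible for the value $\sigma_0=10^{-4}$ used in [3].

In case (ii), with $N$ large, reaching $\Delta_k\le\epsilon\Delta_0$ takes $\Theta((n/\ln n)^2\ln(1/\epsilon))$ iterations for every $\epsilon\le(2\kappa)^{-2}$. By Theorem 3.2, the unscaled method needs only $O(n\ln n+\ln(1/\epsilon))$ iterations on the same function, from the same $x_0$ and $B_0$. In case (i) the same comparison holds for $\epsilon\le e^{-2Cn\ln n}$. The function depends on $N$, so there is no conflict with asymptotic superlinear convergence on a fixed function.

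## 4. Construction of the Example

This section proves Theorem 3.3. As in other counterexamples for quasi-Newton methods, such as [5,10], we first construct the steps and gradients and then interpolate them.

The run consists mainly of cycles of $m$ short steps and one long step, where $m$ is of order $n/\ln n$. The short steps follow the conjugate gradient pattern of BFGS (cf. [11]). They make almost no progress, use up $m$ very small eigenvalues of $B_k$, and create one eigenvalue of order $m$. Because of that large eigenvalue, the long step triggers scaling while reducing the gap by only a fraction $O(1/m)$. Scaling shrinks all the unused eigenvalues, so each becomes available again after $O(\ln n)$ cycles.

### 4.1. Parameters and a single update

Fix a small $\eta>0$ with $\lambda:=1-\eta>\nu_3$. Let $m$ be a large multiple of $4$, and put $Q=\eta^2m$. Define
$$\text{(B)}\quad\vartheta=\eta,\quad D_*=\frac1{(1-\vartheta)\lambda^2};\qquad\text{(H)}\quad\vartheta=\frac12,\quad D_*=\frac1{(1-\vartheta)\lambda^2}+\frac{1-1/Q}{\vartheta\lambda}.\tag{4.1}$$
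Thus $D_*\le1+O(\eta)$ for rule (B) and $D_*\le4+O(\eta)$ for rule (H). We may assume $D_*\le5$ and $D_*Q\le m$.

Let $\varepsilon=m^{-A}$. A quantity is *negligible* if its norm is $O(m^a\varepsilon)$ for an absolute exponent $a$, independent of $A$. We write $u\approx v$ if $u-v$ is negligible. Only finitely many exponents occur below. We fix $A$ sufficiently large in terms of them, and then take $m$ large. The dimension will satisfy $n\le m^2$.

In a *formal run* we choose $d_k>0$, set
$$s_k=-d_kB_k^{-1}g_k/(g_k^TB_k^{-1}g_k),$$
and choose a nonzero $g_{k+1}\perp s_k$. Then $s_k^Ty_k=d_k$, and steps 2–5 of Algorithm 2.1 determine $B_{k+1}$. Every step constructed below satisfies
$$\|s_k\|,\ \|y_k\|\le3\sqrt{d_k},\qquad d_k\le2\|g_0\|^2.\tag{4.2}$$
We take $\|g_0\|$ so small that the second alternative in (2.4) never holds.

It is convenient to work with a factorization of $B_k$ (cf. [15]).

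**Lemma 4.1.** *Let $B_k=\sum_{i=1}^nz_iz_i^T$, where $z_1=\sqrt T\,g_k$, and let $g_{k+1}\in\operatorname{span}(z_2,\dots,z_n)$. Then $s_k$ is determined by $s_k^Tg_k=-d_k$ and $s_k^Tz_i=0$ for $i\ge2$. Moreover:*

(a) *If $\gamma_k=0$, then*
$$B_{k+1}=\frac{y_ky_k^T}{d_k}+\lambda_k\sum_{i\ge2}z_iz_i^T,\qquad b_k=Td_k,\qquad h_k=\frac{1/T+g_{k+1}^TB_k^{-1}g_{k+1}}{d_k}.$$

(b) *If $s_{k-1}^Tg_{k+1}>0$, then $\gamma_k=0$.*

(c) *Suppose that $\gamma_k\ne0$, $z_2=y_{k-1}/\sqrt{d_{k-1}}$ and $g_{k+1}\in\operatorname{span}(z_3,\dots,z_n)$. Suppose also that steps $k-1$ and $k$ satisfy (4.2), and that $\omega=d_k\sqrt{T/d_{k-1}}$ is small enough in terms of $\delta_{\max}$. With $\omega'=\omega\sqrt{Td_k}$, the formula for $B_{k+1}$ in (a) holds after replacing $y_k/\sqrt{d_k}$ and $z_2$ by*
$$\frac{y_k/\sqrt{d_k}-\omega'z_2}{\sqrt{1+\omega'^2}}\qquad\text{and}\qquad\frac{z_2-\omega z_1}{\sqrt{1+\omega^2}}.$$

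*In cases (a) and (c), $Td_k\le1$ implies $\lambda_k=1$.*

*Proof.* The description of $s_k$ and part (a) follow from $z_i^TB_k^{-1}z_j=\delta_{ij}$.

For (b) and (c) we may assume $\gamma_{k-1}=0$. Then $B_ks_{k-1}=y_{k-1}$, and $g_k\perp s_{k-1}$ gives $s_k^Ty_{k-1}=0$. Hence $\delta_k=\omega/(\sqrt{1+\omega^2}-\omega)>0$, and the candidate in step 3 is $\omega^2$ or $\frac13$. Both are positive. Since $s_{k-1}^Ty_k=s_{k-1}^Tg_{k+1}$, part (b) follows from (2.4).

In case (c), $s_{k-1}\perp z_i$ for $i\neq2$, so $s_{k-1}^Ty_k=0$. For either candidate, (4.2) gives
$$r_k^Tw_k=d_k+\gamma_k^2d_{k-1}\ge\|r_k\|\|w_k\|/18.$$
Thus the first candidate is kept, and $\gamma_k=\omega^2$. The vector $(z_i^Tr_k)_i$ is proportional to $(1,\omega,0,\dots,0)$, and $r_k^Tw_k=d_k(1+\omega'^2)$. Substitution into (2.1) proves (c), and also gives $b_k=(Td_k+\omega'^2)/(1+\omega'^2)$. The last assertion follows from (2.2). □

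A *frame* is a nonsingular matrix $F$. Together with a *scale* $\varrho>0$, it defines the coordinates
$$F^{-1}g/\varrho,\qquad F^Ts/\varrho,\qquad F^{-1}BF^{-T}.$$
The formulas of Lemma 4.1 are invariant under this transformation. All our frames will satisfy
$$F^TF\approx I.\tag{4.3}$$
Changing the frame by $R$ means replacing $F$ by $FR$. The change is *good* if $R^TR\approx I$. Until Sect. 4.5 we work in the coordinates of the current frame.

A state is *diagonal* if $B_k=\operatorname{diag}(p)$ with *weights* $0<p_i\le m$, and if, for $k\ge1$, there is a *marked* index $*$ such that $p_*\ge\frac12$ and
$$y_{k-1}/\sqrt{d_{k-1}}=\sqrt{p_*}\,e_*\qquad\text{whenever }\gamma_{k-1}=0.$$

### 4.2. One cycle

Select $m+1$ *active* indices, label them $0,\dots,m$, and put $\iota=m/2$. Let $\zeta\in[\lambda\varepsilon,\varepsilon]$ and $D_1,\dots,D_m\in[1,D_*]$, with $D_\iota=D_*$. Suppose that $1\le p_0\le m$ and
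$$p_i=\frac{\varepsilon^2\zeta^2D_i}{4\sin^2(i\pi/2m)}\quad(1\le i<m),\qquad p_m=\vartheta(1-\vartheta)m\zeta^2D_mp_0.\tag{4.4}$$
For $0\le j\le m$, define
$$P_j=\sqrt{\frac2m}\sum_{i=1}^{m-1}\frac{\sin(ij\pi/m)}{2\sin(i\pi/2m)}e_i+\frac j{\sqrt m}e_m.$$
The differences
$$q_j=P_j-P_{j-1}=\sqrt{\frac2m}\sum_{i=1}^{m-1}\cos\frac{i(j-\frac12)\pi}m\,e_i+\frac{e_m}{\sqrt m}$$
form the orthonormal discrete cosine basis of $\operatorname{span}(e_1,\dots,e_m)$. Also,
$$e_\iota^TP_j=\sin(j\pi/2)/\sqrt m,\qquad e_\iota^Tq_m=1/\sqrt m.\tag{4.5}$$

Let $D$ be diagonal, with entries $D_i$ at the indices $1,\dots,m$ and $1$ elsewhere. For $Q'\in\{\lambda Q,Q\}$, put
$$K=\sqrt{Q'-1},\qquad W=(I+Ke_0e_\iota^T)D^{1/2},\qquad u_j=e_0+\zeta W\big(P_j-(1-\vartheta)P_m\big).$$
Finally, let $T_0=\vartheta p_0$, $T_m=(1-\vartheta)p_0$, and $T_j=\varepsilon^2$ for $0<j<m$.

**Lemma 4.2.** *There is $R\approx I$, acting only on the active coordinates, such that*
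$$\sum_{i=0}^mp_ie_ie_i^T=\sum_{j=0}^mT_j(Ru_j)(Ru_j)^T.$$
*The entry vector $u:=Ru_0$ satisfies $u\approx e_0$ and $u^T\operatorname{diag}(p)^{-1}u=1/(\vartheta p_0)$.*

*Proof.* Work in the active subspace, and let $\Pi=\operatorname{diag}(p_0,\dots,p_m)$. Since $P_0=0$ and $P_m=\sqrt m\,e_m$,
$$T_0u_0u_0^T+T_mu_mu_m^T=p_0e_0e_0^T+p_me_me_m^T.$$
For $0<j<m$, (4.4) gives
$$\varepsilon\Pi^{-1/2}u_j\approx\sqrt{2/m}\sum_{i=1}^{m-1}\sin(ij\pi/m)e_i.$$
The vectors on the right are orthonormal. Hence $\Pi^{-1/2}\big(\sum_j T_ju_ju_j^T\big)\Pi^{-1/2}\approx I$.

Order the coordinates by decreasing weight, and let $\Lambda\approx I$ be the lower triangular Cholesky factor of this matrix. Then $R=\Pi^{1/2}\Lambda^{-1}\Pi^{-1/2}$ gives the required identity. With this ordering, conjugation by $\Pi^{1/2}$ does not enlarge the entries of a lower triangular matrix, so $R\approx I$. The last assertion holds because the $m+1$ vectors $\sqrt{T_j}Ru_j$ are orthonormal with respect to $\Pi^{-1}$. □

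**Lemma 4.3.** *Consider a diagonal state satisfying (4.4) whose gradient is the entry vector. If $k\ge1$, suppose that the marked index is not active and that $d_{k-1}\ge\zeta^2$. Define*
$$\hat p_0=D_*Q',\qquad\hat p_i=D_i\quad(1\le i\le m),\qquad\hat p_i=p_i\quad\text{otherwise}.$$
*Let $u'\approx e_0$ with $u'_\iota=0$. Then $m$ short steps and one long step lead, after a good change of frame, to a diagonal state with gradient $u'$ and marked index $\iota$. The scale is multiplied by $\rho=K/\sqrt{Q'}$.*

*The new weights are $1$ at $\iota$ and $\lambda'\hat p_i$ elsewhere. Here $\lambda'$ is the factor that the scaling rule assigns to*
$$b=\frac{(1-\vartheta)p_0}{Q'},\qquad h=\frac1b+K^2u'^T\operatorname{diag}(\hat p)^{-1}u'.\tag{4.6}$$

*Proof.* Change the frame by the matrix $R$ of Lemma 4.2. The gradient becomes $u_0$. The matrix is the sum of the outer products of the columns $\sqrt{T_j}u_j$ and of the inactive columns $\sqrt{p_i}e_i$.

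*Short steps.* For $j=1,\dots,m$, move the gradient from $u_{j-1}$ to $u_j$ with $d=\zeta^2$. Then $y/\sqrt d=Wq_j$. Part (a) or (c) of Lemma 4.1 applies, with $\omega^2\le m\zeta^2$ and $Td<1$, so no scaling occurs. Each step creates one column and perturbs at most the previously created one, by a negligible amount. By induction, the columns after step $j$ are:

- vectors $z_l\approx Wq_l$ for $1\le l\le j$;
- the vectors $\sqrt{T_l}u_l$ for $j\le l\le m$;
- the inactive columns, of which only the marked one may have changed, and negligibly.

Let $s^{(j)}$ be the $j$th short step. It is orthogonal to $z_l$ for $l<j$, to $Wq_l=(u_l-u_{l-1})/\zeta$ for $l>j$, to $u_m\approx We_0$, and to the inactive columns. It also satisfies $(Wq_j)^Ts^{(j)}=\zeta$. Since $\|W^{-1}\|\le m$, these equations give
$$s^{(j)}/\zeta\approx W^{-T}q_j=D^{-1/2}q_j.\tag{4.7}$$
Together with $\|Wq_j\|\le\sqrt5(1+\sqrt2\eta)$, this verifies (4.2) before each update is made.

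*Long step.* Change the frame by the matrix that maps $Wq_l$ to $z_l$, $e_0$ to $u_m$, and the original inactive columns to the present ones. This matrix is $\approx I$. The gradient is now $e_0$, and
$$B=T_me_0e_0^T+D_*Q'vv^T+\sum_{i\ne0,\iota}\hat p_ie_ie_i^T,\qquad v=\frac{Ke_0+e_\iota}{\sqrt{Q'}}.$$
Let $v'=(Ke_\iota-e_0)/\sqrt{Q'}$, and let $U$ be the plane rotation taking $(e_0,e_\iota)$ to $(v,v')$. Choose $d=1/Q'$ and the next gradient $g_+=\rho Uu'$. Then
$$s=v'/\sqrt{Q'},\qquad y\approx\rho v-e_0=s.\tag{4.8}$$
By (4.5) and (4.7),
$$g_+^Ts^{(m)}/\zeta\approx\rho/\sqrt{Q'D_*m}\ge1/(4m).$$
The update is therefore single-step by Lemma 4.1(b), and Lemma 4.1(a) gives (4.6).

Finally, change the frame by $U$ with its column $v'$ replaced by $\sqrt{Q'}y\approx v'$, and multiply the scale by $\rho$. This gives the asserted state. □

In the new coordinates the long step has $d=1/K^2\ge\zeta^2$, as another cycle requires.

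### 4.3. Repeating the cycle

A *regular cycle* has $Q'=Q$ and $p_0=\lambda D_*Q$. We choose $\zeta$ and the $D_i$ so that the weights it produces become, after repeated scaling, the weights it consumes.

Write $a\equiv a'$ if $a/a'$ is an integer power of $\lambda$. List $1,\dots,m$ as $i_1=\iota,i_2,\dots,i_m$. Starting from $D_\iota=D_*$ and using (4.4), define $D_{i_{l+1}}\in[1,1/\lambda)$ recursively by $D_{i_{l+1}}\equiv p_{i_l}$. Then
$$p_{i_m}\equiv D_*\prod_{i=1}^m(p_i/D_i).$$
The right side is $\zeta^{2m}$ times a number independent of $\zeta$. We can therefore choose $\zeta\in[\lambda\varepsilon,\varepsilon]$ such that $p_{i_m}\equiv1$.

Put $o_l=\lambda D_{i_{l+1}}$ for $l<m$, and $o_m=1$. These are the weights that a cycle with $\lambda'=\lambda$ leaves at the indices $1,\dots,m$. By construction,
$$p_{i_l}=\lambda^{k_l}o_l,\qquad1\le k_l=O(\ln m).$$
For each $l$, reserve a *queue* of $k_l+1$ indices with weights $o_l,\lambda o_l,\dots,\lambda^{k_l}o_l$. The active indices are $0$ and the last members of the queues.

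In Lemma 4.3, let $u'$ be the entry vector for index $0$ and the penultimate members of the queues, computed with the weights $\lambda\hat p$. By Lemma 4.2, $u'^T\operatorname{diag}(\hat p)^{-1}u'=1/(\vartheta D_*Q)$. Thus (4.6) becomes
$$b=(1-\vartheta)\lambda D_*,\qquad h=\frac1{D_*}\Big(\frac1{(1-\vartheta)\lambda}+\frac{1-1/Q}\vartheta\Big).$$
By (4.1), $\lambda'=\lambda$ under either rule. Every queue advances by one place, and the indices just used supply the new first members. The weight $p_0$ is reproduced. The marked index has weight $1$ and so is not active. Hence the regular cycle can be repeated.

We also need a *starting cycle*, which creates the large weight $p_0$. It has $p_0=1$ and $Q'=\lambda Q$, and uses $m$ further indices with the corresponding weights (4.4). Here $b<1$, so $\lambda'=1$. The queues are unchanged, and $p_0$ becomes $\lambda D_*Q$. We take $u'$ to be the entry vector of the first regular cycle.

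Including two spare indices, we have reserved at most $C_0m\ln m$ indices, with $C_0$ independent of $m$. Given $n$, let $m$ be the largest multiple of $4$ with $C_0m\ln m\le n$. Then $m=\Theta(n/\ln n)$.

### 4.4. Preparing the weights

The next lemma creates the queues from $B_0=I$. It also prevents the errors in (4.3) from accumulating indefinitely.

**Lemma 4.4.** *Start either from $k=0$, $F=B_0=I$ and gradient $e_0$, or from the state produced by Lemma 4.3 with $u'=e_0$. In $O(n)$ steps one can reach the initial state of a starting cycle, with all queues in place. The final frame satisfies (4.3) with a bound independent of the bound for the initial frame.*

*Proof.* In a diagonal state with gradient $e_i$, a *jump from $i$ with value $c\in[1,1/\lambda]$* is a step with $d=1/c$ and next gradient $\varepsilon u$. The *target* $u$ satisfies $u_i=0$ and $\|u\|\approx1$. Thus
$$s=-e_i/c,\qquad y\approx-e_i.\tag{4.9}$$
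We use jumps in two situations.

- If $k=0$ or $u=e_*$, the update is single-step, by step 2 of the algorithm or by Lemma 4.1(b).
- If the preceding step was a jump and $u_*=0$, then $d_{k-1}$ is of order $\varepsilon^{-2}$. Part (a) or (c) of Lemma 4.1 applies, with $\omega\approx0$.

In both situations we multiply the scale by $\varepsilon$, change the frame by a matrix $\approx I$, and reverse the sign of $e_i$. The result is a diagonal state with gradient $u$. Index $i$ is marked and has weight $c$. The other weights are multiplied by $\lambda_k\le1$, and $\lambda_k=1$ if $p_i\le c$. Except at the first jump, every basis vector other than $e_i$ is an admissible target.

*Stage 1: equalizing the weights.* Jump from every index in turn with $c=1$, taking $e_*$ as the first target if there is a marked index. All weights are then at most $1$. A second round causes no scaling and makes all weights equal to $1$.

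*Stage 2: correcting the frame.* Now $B=I$, and this is preserved by orthogonal changes of frame. Hence we can repeatedly jump with $c=1$ to any unit vector orthogonal to the gradient and the marked vector. Apart from these orthogonal changes, which we undo, each such jump changes the frame by a matrix $\approx I$. The new marked vector is minus the old gradient.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $F^TF$. Choose two orthonormal vectors that are orthogonal to $v_1$, $v_2$, the gradient and the marked vector. Jump to these two vectors, then to $v_1$, and then to $v_2$. The resulting frame $F'$ satisfies $F'\approx F$, so the vectors
$$-F'v_1,\ F'v_2,\ \dots,\ F'v_n$$
have negligible mutual inner products. This estimate uses only $\|F^TF-I\|\le\frac14$.

Normalize these vectors, take them as the new frame, and adjust the scale. The state is diagonal with weights in $[\frac12,2]$, its gradient is a basis vector, and (4.3) holds with a fresh bound. Repeat Stage 1.

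*Stage 3: building the queues.* Denote the spare indices by $a,a'$, and label the indices so that the last jump was from $a'$. Each of the other indices has a required weight in $[m^{-O(1)},1]$, which we take to be $1$ for unreserved indices. Write this weight as $c_i\lambda^{j_i}$, with $c_i\in[1,1/\lambda)$ and $0\le j_i=O(\ln m)$.

For $j=\max_ij_i,\dots,0$, jump with value $c_i$ from every index $i$ with $j_i=j$. This causes no scaling. If $j>0$, follow it by jumps from $a,a',a,a'$ with values $1/\lambda,1,1,1$. Only the third of these causes scaling. Its target is the marked index, and it has $b=1/\lambda$ and $h=\lambda+\varepsilon^2$. So its factor is $\approx\lambda$, and we absorb the discrepancy into the frame and the scale. At the end, all weights have their required values.

Finally, jump from $a$ and then from $a'$ with $c=1$, the last target being the entry vector of the starting cycle. The total number of jumps is $O(n)$. □

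### 4.5. Proof of Theorem 3.3

*The run.* For part (i), repeat the following indefinitely: the preparation of Lemma 4.4, a starting cycle, and $m^3$ regular cycles, the last of which takes $u'=e_0$.

For part (ii), start with $F=I$ at the beginning of the first regular cycle, and continue in the same way. Give weight $1$ to every index other than $0$ that is outside the queues. Then $B_0$ has one eigenvalue in $[1,m]$ and all others in $[m^{-O(1)},1]$, which gives the stated bounds on $B_0$.

At any time, only $O(m^3)$ good changes have been made since the start or the last correction of the frame. By induction, (4.3) holds throughout, and $\|g_k\|/\varrho\approx1$.

A long step multiplies the scale by a number in $[e^{-C/m},1-1/(2m)]$, and there are at most $k/m$ long steps among the first $k$ iterations. A preparation multiplies the scale by at least $e^{-Cn\ln n}\ge e^{-Cm^2}$. Every preparation except the initial one in (i) follows at least $m^4$ iterations of regular cycles. Thus in case (ii),
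$$\|g_k\|^2\ge\tfrac12e^{-Ck/m^2}\|g_0\|^2\qquad(k\ge0).\tag{4.10}$$
In case (i) the same bound holds with an extra factor $e^{-Cn\ln n}$.

*The iterates.* We return to the original coordinates and define $x_k=-\sum_{j\ge k}s_j$. The decrease of the scale gives $\sum_{j\ge k}\|g_j\|=O(m^2)\|g_k\|$, so the series converges. Moreover,
$$g_k-x_k=-\sum_{j\ge k}(y_j-s_j).$$
By (4.7)–(4.9), $\|y_j-s_j\|/\|g_j\|$ is negligible, except for jumps with $c\ne1$, where it is at most $\eta+o(1)$. Such a jump always follows another jump, so $\|g_j\|\le2\varepsilon\|g_{j-1}\|$.

Call $x_k$ *isolated* if both adjacent steps are jumps. It follows that
$$\frac{\|g_k-x_k\|}{\|g_k\|}\le2\eta\ \text{ at isolated points},\qquad\frac{\|g_k-x_k\|}{\|g_k\|}\approx0\ \text{ elsewhere}.\tag{4.11}$$

Partition the iterates into *groups*, which are maximal sets of consecutive points joined by short steps. A group has one or $m+1$ points. Let $\bar x$ be its first point and $\bar g$ the prescribed gradient there. Assign to the group the ball about $\bar x$ of radius $R_0=\|\bar x\|/2$ if $\bar x$ is isolated, and $R_0=\|\bar x\|/(10m)$ otherwise.

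From one group to the next, $\|\bar x\|$ is multiplied by at most $1-1/(3m)$ across a long step, and by $O(\varepsilon)$ across a jump. Hence these balls lie in disjoint annuli about the origin.

*The function.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. The function
$$\phi_{z,R,\psi}(x)=\chi(\|x-z\|/R)\,\psi^T(x-z)$$
has gradient $\psi$ within distance $R/2$ of $z$, and its Hessian is $O(\|\psi\|/R)$.

Start with $\frac12\|x\|^2$. For each group that contains one of $x_0,\dots,x_N$, add $\phi_{\bar x,R_0,\bar g-\bar x}$. By (4.11), its Hessian is $O(\eta)+o(1)$. This gives the correct gradient for groups with one point.

Now consider such a group with points $x^{(0)},\dots,x^{(m)}$ and prescribed gradients $g^{(j)}$. Let $F$ and $\varrho$ be the frame and scale of its short steps, and put
$$G=FDF^T,\qquad\psi_j=g^{(j)}-\bar g-G(x^{(j)}-\bar x).$$
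By (4.7) and the definition of $u_j$,
$$\frac{x^{(j)}-\bar x}{\varrho\zeta}\approx F^{-T}D^{-1/2}P_j,\qquad\frac{\psi_j}{\varrho\zeta}\approx K\sqrt{D_*}\,(e_\iota^TP_j)Fe_0.$$
The points are therefore more than $\varrho\zeta/3$ apart. They lie within distance $R_1=m\varrho\zeta$ of $\bar x$, and $R_1/R_0\approx0$. By (4.5) and $K\le\eta\sqrt m$, we have $\|\psi_j\|\le3\eta\varrho\zeta$. For this group, add also
$$\frac12\chi\Big(\frac{\ln(\|x-\bar x\|/R_1)}{\ln(R_0/R_1)}\Big)(x-\bar x)^T(G-I)(x-\bar x)+\sum_{j=0}^m\phi_{x^{(j)},\,\varrho\zeta/6,\,\psi_j}(x).$$
The first term is smooth, since its cutoff equals $1$ near $\bar x$. Its Hessian is $\chi(\cdot)(G-I)+O(1/\ln(R_0/R_1))$. The terms in the sum have disjoint supports and Hessians $O(\eta)$. All terms are supported in the ball of the group.

The resulting function $f$ is $C^\infty$ and equals $\frac12\|x\|^2$ near the origin. At $x^{(j)}$ its gradient is
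$$x^{(j)}+(\bar g-\bar x)+(G-I)(x^{(j)}-\bar x)+\psi_j=g^{(j)}.$$
For an absolute constant $C_1$,
$$(1-C_1\eta-o(1))I\preceq\nabla^2f\preceq(D_*+C_1\eta+o(1))I.$$
By (4.1), Assumption 3.1(a) holds with $\mu\in[\frac12,1]$ if $\eta$ is small in terms of $\kappa$ and $n$ is large. Part (b) holds because $\|g_0\|$ may be taken arbitrarily small.

For $k<N$, the step $s_k$ is a positive multiple of $-B_k^{-1}\nabla f(x_k)$, and $\nabla f(x_{k+1})^Ts_k=0$. By strict convexity it is the exact line search step. So the formal run is the run of Algorithm 2.1 on $f$ up to $x_N$. Finally,
$$\Delta_k/\Delta_0\ge\|g_k\|^2/(\kappa\|g_0\|^2),$$
and the theorem follows from (4.10) and $m=\Theta(n/\ln n)$. □

## 5. Conclusion

We have studied the scaled two-step BFGS method for a fixed condition number, in the regime where the absolute threshold of its safeguard is inactive. Its worst-case cost is of order $(n/\ln n)^2$ iterations per digit, provided that $\kappa>1$ for the direct rule or $\kappa>4$ for the inverse rule. The exponential dependence on $n$ in the determinant estimate of [3] can thus be removed, but the dimension-free rate of the unscaled method cannot be recovered. The loss is caused by the scaling. It occurs for every schedule of two-step updates, and no fixed lower bound $\nu_3<1$ on the factor prevents it.

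These are worst-case statements, and they do not contradict the favourable experiments in [3]. We have not determined the best dependence on $\kappa$, nor whether the lower bound for rule (H) extends to $1<\kappa\le4$.

## References

[1] Al-Baali, M.: Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions. Comput. Optim. Appl. **9**, 191–203 (1998)

[2] Al-Baali, M., Khalfan, H.: A combined class of self-scaling and modified quasi-Newton methods. Comput. Optim. Appl. **52**, 393–408 (2012)

[3] Biglari, F., Ebadian, A., Foroutan, M.: Global convergence property of scaled two-step BFGS method. Mediterr. J. Math. **15**, 11 (2018)

[4] Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)

[5] Dai, Y.-H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)

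[6] Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)

[7] Ford, J.A., Moghrabi, I.A.: Multi-step quasi-Newton methods for optimization. J. Comput. Appl. Math. **50**, 305–323 (1994)

[8] Ford, J.A., Moghrabi, I.A.: Alternating multi-step quasi-Newton methods for unconstrained optimization. J. Comput. Appl. Math. **82**, 105–116 (1997)

[9] Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. arXiv:2404.16731 (2024)

[10] Liu, B., Wang, Z., Wen, Z., Zhang, L., Yuan, Y.: On the nonconvergence of the DFP method. arXiv:2608.21708 (2026)

[11] Nazareth, L.: A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. SIAM J. Numer. Anal. **16**, 794–800 (1979)

[12] Nocedal, J., Yuan, Y.: Analysis of a self-scaling quasi-Newton method. Math. Program. **61**, 19–37 (1993)

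[13] Oren, S.S., Luenberger, D.G.: Self-scaling variable metric (SSVM) algorithms. Part I. Manag. Sci. **20**, 845–862 (1974)

[14] Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proc. **9**, 53–72 (1976)

[15] Powell, M.J.D.: Updating conjugate directions by the BFGS formula. Math. Program. **38**, 29–46 (1987)

[16] Rodomanov, A.: Global complexity analysis of BFGS. arXiv:2404.15051 (2024)
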